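# One-Pass Exact Community Recovery in the Geometric SBM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known optimal algorithms for the Geometric Stochastic Block Model (GSBM) spread provisional labels through space and then return to correct them. We ask what is lost when labels must be final as soon as they are assigned. A *one-pass* estimator inspects the vertices in batches, and labels each batch before seeing any edge to a later one. For every dimension $d\ge2$ and every batch size $n^{\alpha+o(1)}$ with $0\le\alpha<1$, we find the sharp threshold for one-pass exact recovery and attain it in linear time. For small batches, a schedule fixed in advance requires twice the optimal intensity. A schedule chosen from the vertex locations loses nothing if and only if the Bhattacharyya coefficient of the two edge distributions is at most $0.2031\ldots$. Finally, the loss disappears for all parameters if the estimator may keep a *single* vertex undecided at a time.

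## 1 Introduction

The Stochastic Block Model (SBM) [13] is the standard setting for studying the recovery of hidden communities from a network. A recurring way to reach its exact recovery threshold is to compute a rough labeling and then relabel each vertex using its entire neighborhood [2, 15].

The Geometric SBM of Sankararaman and Baccelli [16] places the vertices in space and permits edges only between nearby pairs. Abbe, Baccelli, and Sankararaman [1] found a necessary condition for exact recovery, and Gaudio, Niu, and Wei [11] matched it with a linear-time algorithm. That algorithm propagates provisional labels from block to block, along a schedule computed from the vertex locations. A second phase then relabels every vertex. Later work covers more general observations and other propagation rules [3, 8, 9, 10, 12], and in each case keeps the second phase.

We ask whether the propagation can commit to its labels as it goes. This is the situation of a surveyor who explores a spatial network and must classify each part before moving on. Among the vertices explored so far, a vertex on a flat frontier sees only half of its neighborhood. One might therefore expect commitment to double the required density of vertices.

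We show that this guess is correct for schedules fixed in advance, and wrong otherwise. Errors are caused in part by unusually sparse regions. A schedule that knows the locations can go around such a region and enter it last. This yields a new threshold, which equals the unrestricted one precisely when the edges are informative enough. We prove that no schedule does better, even one that reacts to the edges it has seen.

The remaining gap is closed by a very small relaxation. Suppose the estimator may hold one vertex undecided. When a new vertex arrives, it labels the more confident of the two and holds the other. A mistake then requires two half-neighborhoods to be jointly misleading, which is about as unlikely as one full neighborhood being misleading. By steering the exploration toward the held vertex, we obtain a vertex-by-vertex algorithm that reaches the information-theoretic threshold. For $d\ge3$ it can succeed where every estimator without deferral fails, even with batches of size $n^{0.99}$.

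**Notation and organization.** We write $L=\log n$, and $\nu_d$ for the volume of the unit ball. $B(x,t)$ is a closed ball. "With high probability" (whp) means with probability $1-o(1)$. Implied constants do not depend on $n$. Expected sums over Poisson points are computed by the Mecke formula [14, Chapter 4].

Section 2 states the results and Section 3 gives the algorithms. Sections 4 and 5 analyze them, and Section 6 proves the lower bounds. Sections 7 and 8 discuss related work and open questions.

## 2 Model and main results

Throughout, $d\ge2$, $\lambda>0$ and distinct $a,b\in(0,1)$ are fixed and known.

**Definition 2.1.** In $\mathrm{GSBM}(\lambda,n,a,b,d)$, the vertex set $V$ is a Poisson process of intensity $\lambda$ on the $d$-dimensional cubic torus of volume $n$. The labels $\sigma_0(v)\in\{\pm1\}$ are independent and uniform. Two distinct vertices *see* each other if their distance is at most $(\log n)^{1/d}$. Each such pair is independently joined with probability $a$ if its labels agree and $b$ otherwise. There are no other edges, and the locations are observed.

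An estimator $\widetilde\sigma$ achieves *exact recovery* if $\widetilde\sigma\in\{\sigma_0,-\sigma_0\}$ whp. It *fails* if this event has probability $o(1)$. Put
$$\mu=\lambda\nu_d,\qquad \beta=\sqrt{ab}+\sqrt{(1-a)(1-b)},\qquad D=1-\beta,\qquad I=\log(1/\beta).$$
Thus a vertex sees $\mu L$ others on average, and $I>D>0$.

**Theorem 2.2 ([1, 11]).** *Exact recovery is achievable if $\mu D>1$ and impossible if $\mu D<1$.*

**Definition 2.3 (One-pass estimator).** A one-pass estimator knows all locations and may be randomized. In round $j$ it selects a *batch* $S_j$ of vertices not selected before. It is then shown the subgraph induced on $A_j=S_1\cup\dots\cup S_j$, and must output final labels for $S_j$. This continues until $V$ is exhausted.

In general, $S_j$ may depend on everything shown so far. The schedule is *geometric* if the batches do not depend on the edges. It is *predefined* if $S_j=V\cap W_j$ for a deterministic finite Borel partition $(W_j)$ of the torus.

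The blocks used in [11] contain $O(\log n)$ vertices, which corresponds to $\alpha=0$ below.

**Theorem 2.4 (Achievability).** *Let $0\le\alpha<1$. A one-pass estimator achieves exact recovery in $O(n\log n)$ time*

1. *with a predefined schedule whose regions have volume $O(n^\alpha\log n)$, if $\mu D>2(1-\alpha/d)$;*
2. *with a geometric schedule whose batches have $O(n^\alpha\log n)$ vertices, if $\mu D>1$ and $\mu I>2(1-\alpha/d)$.*

**Theorem 2.5 (Impossibility).** *Let $0\le\alpha<1$.*

1. *If $\mu D<2(1-\alpha/d)$, every one-pass estimator with a predefined schedule and regions of volume at most $n^{\alpha+o(1)}$ fails.*
2. *If $\mu I<2(1-\alpha/d)$, every one-pass estimator with batches of at most $n^{\alpha+o(1)}$ vertices fails.*

Together with Theorem 2.2, these results determine the critical value of $\mu$. It is
$$\frac{2(1-\alpha/d)}{1-\beta}\ \text{ for predefined schedules},\qquad \max\Big\{\frac1{1-\beta},\ \frac{2(1-\alpha/d)}{\log(1/\beta)}\Big\}\ \text{ in general}.$$
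For $\alpha=0$, the second value equals the unrestricted threshold if and only if $\beta\le\beta^*$. Here $\beta^*=0.2031\ldots$ is the root in $(0,1)$ of $\log(1/\beta)=2(1-\beta)$.

An estimator has *$M$ deferrals* if, at the end of each round $j$, up to $M$ vertices of $A_j$ may remain unlabeled. Labels are still final once given.

**Theorem 2.6 (One deferral suffices).** *If $\mu D>1$, a one-pass estimator with one deferral achieves exact recovery in $O(n\log n)$ time. The size of its first batch may tend to infinity arbitrarily slowly, and every later batch is a single vertex.*

The schedule in Theorem 2.6 reacts to the edges. In general this cannot be avoided.

**Proposition 2.7.** *If $\mu I<2(1-1/d)$, every one-pass estimator with a geometric schedule, batches of $o(n/\log n)$ vertices, and $n^{o(1)}$ deferrals fails.*

For example, let $d\ge3$ and $\beta\ge0.55$. Then the range $1/D<\mu<2(1-1/d)/I$ is nonempty. In this range, reacting to the edges without deferrals fails for every $\alpha<1$. Using $n^{o(1)}$ deferrals without reacting to the edges also fails. Reacting to the edges with one deferral succeeds.

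## 3 Exact recovery algorithms

From now on we rescale space so that the visibility radius is $1$. Let $m=\mathrm{vol}/\nu_d$. Unit balls then have measure $1$, and $V$ has intensity measure $\mu L\,m$.

### 3.1 Scores and duels.

For a pair that sees each other, let $w_{uv}=\log\frac ab$ if the pair is an edge, and $w_{uv}=\log\frac{1-a}{1-b}$ otherwise. The *score* of $v$ is
$$\tau(v)=\sum_u\widetilde\sigma(u)\,w_{uv},$$
summed over the vertices that $v$ sees and that are already labeled. This is the likelihood statistic of [11], restricted to the past. To *decide* $v$ is to set $\widetilde\sigma(v)=\operatorname{sign}\tau(v)$. In a *duel* between two scored vertices, we decide the one with the larger $|\tau|$ and hold the other, keeping its score. Ties are broken by any fixed rule.

### 3.2 Blocks and obstacles.

Fix a small $\epsilon\in(0,1/10)$ with $(1-4\epsilon)I\ge D$, and put
$$k_0=(1/2-2\epsilon)\mu L.$$
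Partition the torus into congruent cubic *blocks* of diameter between $\chi/2$ and $\chi$. Their centers are *sites*, and two sites are *adjacent* if their blocks share a face. A large ball looks locally like a half-space. We may therefore choose constants $r\ge2$ large and $\chi<1$ small so that, whenever $\|y-z\|\le r+\chi$:

- **(G1)** the blocks contained in $B(y,1)\cap B(z,r)$ have total measure at least $1/2-\epsilon$;
- **(G2)** the blocks meeting $B(y,1)\setminus B(z,r)$ have total measure at most $1/2+\epsilon$.

A block is *bad* if its number of vertices is not within a factor $1\pm\epsilon$ of the mean. Place an open ball of radius $r+3$ at the center of each bad block. While two balls have intersecting closures, replace them by an open ball that contains both and whose radius is the sum of theirs. The final balls are the *obstacles*. A point in no obstacle is *free*. The boundary spheres of obstacles are free, and no bad block meets $B(z,r+2)$ when $z$ is free.

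Lemma 4.1 gives a constant $\rho$ that bounds all obstacle radii whp. For a site $x$, let $\Gamma(x)$ be the union of $B(x,\rho+1)$ with the closures of the obstacles that meet it. Define
$$C(x)=\{v\in V:\operatorname{dist}(v,\Gamma(x))\le r\},\qquad R=3\rho+r+1.$$
Then $V\cap B(x,2)\subseteq C(x)\subseteq B(x,R)$. These sets depend only on the locations.

### 3.3 Filling a pocket.

A set $U$ of unlabeled vertices is a *pocket* if every vertex seen from $U$ is labeled or belongs to $U$. The *support* of $v\in U$ is the number of vertices outside $U$ that $v$ sees. The next subroutine labels a pocket while holding at most one vertex.

**Algorithm 1: Fill$(U)$**

1. Choose a walk $y_0,\dots,y_J$ along adjacent sites, with $C(y_0)\cap U=\emptyset$, that visits the center of every block meeting $U$.
2. For $j=1,\dots,J$, set the cursor to $x=y_j$ and do the following.
   - (a) While $U\cap C(x)\neq\emptyset$, take a vertex $v$ of largest support in this set, score it, and remove it from $U$. If a vertex is held, duel it with $v$. Otherwise hold $v$.
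   - (b) If a vertex $u$ is held and lies outside the block of $x$, move $x$ to an adjacent site closer to $u$ and return to (a).
   - (c) If a vertex $u$ is held and lies in the block of $x$, *release* it: recompute its score and decide it.

At a release, every vertex seen by $u$ lies in $C(x)$, and so is labeled. A vertex is within distance $R$ of the cursor when it is scored, and the cursor only approaches it while it is held. Hence **the two vertices in any duel are within distance $2R$**. Each held vertex causes $O(1)$ moves, so the procedure ends with the whole pocket labeled.

### 3.4 The three estimators.

All three begin in the same way. Fix a site $x_0$ and a sequence $s_n\to\infty$ with $s_n=o(L)$.

**Seed.** Order the vertices of $B(x_0,R)$ by distance from $x_0$. Label the first $s_n$ of them by the Pairwise Classify rule of [11]. That is, the first vertex $u_0$ receives $+1$. Another vertex receives $+1$ exactly when it has more than $(a+b)^2(s_n-2)/4$ common neighbors with $u_0$ among these $s_n$ vertices. Then score and decide the rest of $B(x_0,R)$ in order.

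The estimator of Theorem 2.6 runs Seed and then applies Fill to all remaining vertices, with $y_0=x_0$. It selects each vertex as a batch just before scoring it.

For Theorem 2.4, group the blocks into a grid of boxes $Q_1,Q_2,\dots$ with sides $\Theta(n^{\alpha/d})$, ordered so that consecutive boxes share a face. The *frame* of a box is the set of sites in its outermost layer of blocks. It is connected because $d\ge2$. Take $x_0$ in the frame of $Q_1$.

**Algorithm 2: One-pass recovery without deferrals**

1. Run Seed.
2. For each box $Q_j$ in turn, do the following.
   - (a) Traverse its frame by a depth-first walk. Start from $x_0$ if $j=1$, and otherwise from an adjacent frame site of $Q_{j-1}$. On stepping from $x'$ to $x$, act according to the version.
     - *Predefined version:* score and decide each unlabeled vertex of $B(x,r)$.
     - *Geometric version:* while some unlabeled vertex of $C(x)$ sees at least $k_0$ labeled vertices, score and decide it. Then apply Fill to the unlabeled vertices of $C(x)$.
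   - (b) Apply Fill to the unlabeled vertices of $Q_j$.

Lemma 4.3 shows that Fill receives a pocket in Step 2(a). It also does in Step 2(b): a vertex outside $Q_j$ that is seen from inside lies within distance $2$ of a frame site, and is therefore labeled.

The $j$th batch consists of the vertices labeled while treating $Q_j$, with the seed included in the first batch. Apart from the seed, these are the previously unlabeled vertices in $Q_j$ and in the sets $B(x,r)$, respectively $C(x)$, for $x$ in its frame. So the two schedules are predefined and geometric as claimed, and have the stated sizes. No vertex is held at the end of a batch, and no edge to a later batch is used.

Whp every block has $O(L)$ vertices. In Algorithm 2, the walk of Fill can start at distance about $R+1$ from the relevant box or ball, and have length proportional to its number of blocks. Within a call, the first visit to a site costs $O(L^2)$ and later visits cost $O(1)$. A release costs $O(L)$. There are $O(n/L)$ first visits overall, and the obstacles are found by local merges. All three estimators thus run in time $O(nL)$, which is linear in the number of edges.

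### 3.5 Proof outline.

**Supports.** A fully processed ball of radius $r$ can be rolled along any free path, and each vertex it reaches has support at least $k_0$. Smaller supports arise only after the remaining vertices have been surrounded. In that case the leftmost and rightmost of them see two disjoint, fully processed half-balls.

**Errors.** A decision based on $k$ labeled vertices is wrong with probability at most $\beta^k$. For a half-ball with a typical count this is about $n^{-\mu I/2}$. Averaging over a Poisson count gives $n^{-\mu D/2}$. Algorithm 2 makes about $n^{1-\alpha/d}$ such decisions, which explains both thresholds. A duel doubles the exponent.

**Impossibility.** An isoperimetric argument shows that any schedule leaves $n^{1-\alpha/d-o(1)}$ vertices with little more than half of a neighborhood.

## 4 Geometry of the schedule

**Lemma 4.1.** *Suppose blocks are declared bad independently, each with probability at most $n^{-c}$, where $0<c\le1$. There is a constant $\rho$ such that whp every obstacle has radius at most $\rho$.*

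*Proof.* Let $K=\lceil2/c\rceil$ and $\rho=K(r+3)$. A ball formed from $j$ initial balls has radius $j(r+3)$. The first ball formed with $j\ge K$, if any, has $j<2K$. It therefore contains $K$ bad blocks within a ball of radius $2\rho$. The expected number of such $K$-tuples is $O(n\cdot n^{-cK})=o(1)$. ∎

By the Poisson Chernoff bound, the lemma applies to the bad blocks of Section 3.2. Let $\mathcal H$ be the event that its conclusion holds and that every block has at most a sufficiently large constant times $L$ vertices. Then $\mathbb P(\mathcal H)=1-o(1)$. The geometric statements below assume $\mathcal H$.

**Lemma 4.2.** *The free points of $\Gamma(x)$ form a path-connected set that contains the boundary of $\Gamma(x)$. There is a free point $z_x\in B(x,\rho)$, and it lies in $\Gamma(x')$ for every site $x'$ adjacent to $x$.*

*Proof.* Write $B=B(x,\rho+1)$. Join two free points of $B$ by a segment, and replace each passage through an obstacle by a path on its boundary sphere. This is possible since $d\ge2$, and the result is a free path in $\Gamma(x)$. Any other free point of $\Gamma(x)$ lies on the sphere of an obstacle meeting $B$. That sphere also meets $B$, since the obstacle is too small to contain $B$. This proves connectivity.

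An obstacle meeting $\Gamma(x)$ is contained in it, because obstacles have disjoint closures. So the points of $\Gamma(x)$ that are not free are interior points. Finally, take $z_x=x$ if $x$ is free, and otherwise a nearest point on the sphere of its obstacle. Adjacent sites are at distance less than $1$, so $z_x\in B(x',\rho+1)$. ∎

**Lemma 4.3.** *Let $x,x'$ be adjacent sites, and let $U\subseteq V$ be disjoint from $C(x')$. Suppose each vertex of $U\cap C(x)$ sees fewer than $k_0$ vertices outside $U$. Then every vertex seen from $U\cap C(x)$ belongs to $C(x)$.*

*Proof.* Call a free point $z\in\Gamma(x)$ *clear* if $B(z,r)\cap U=\emptyset$. The point $z_x$ is clear, since it lies in $\Gamma(x')$.

Let $z$ be clear, and let $z'\in\Gamma(x)$ be free with $\|z-z'\|\le\chi$. A vertex $v\in U\cap B(z',r)$ would belong to $C(x)$. By (G1), it would see at least $(1-\epsilon)(1/2-\epsilon)\mu L\ge k_0$ vertices of $B(z,r)$, none of them in $U$. Hence $z'$ is clear. By Lemma 4.2, every free point of $\Gamma(x)$ is clear.

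A vertex of $C(x)\setminus\Gamma(x)$ is within distance $r$ of a boundary point of $\Gamma(x)$, so it is not in $U$. Thus $U\cap C(x)\subseteq\Gamma(x)$, and the claim follows from $r\ge1$. ∎

Taking $U$ to be the set of all unlabeled vertices justifies Step 2(a) of Algorithm 2.

We next bound the supports inside Fill by a function of the locations alone. Let $N^-(u)$ and $N^+(u)$ count the vertices seen by $u$ whose first coordinate is smaller and larger than that of $u$, respectively. Coordinates are compared in a local chart of the torus. Define
$$q(v)=\min\{N^-(u)+N^+(u'):\ u,u'\in V\cap B(v,2R),\ u_1\le u'_1\},\qquad k(v)=\min\{k_0,\ q(v)/2\}.$$

**Proposition 4.4.** *On $\mathcal H$, every vertex $v$ chosen in Step 2(a) of Fill has support at least $k(v)$. Moreover,*
$$\mathbb E\sum_{v\in V}\beta^{2k(v)}=O(L^2n^{1-\mu D}).$$

*Proof.* The cursor $x$ is always adjacent to a site $x'$ with $C(x')\cap U=\emptyset$. Suppose $v$ has support less than $k_0$. Its support is the largest in $U\cap C(x)$, so Lemma 4.3 applies.

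Let $u$ and $u'$ minimize and maximize the first coordinate in $U\cap C(x)$. Both lie in $B(v,2R)$. The vertices counted by $N^-(u)$ and $N^+(u')$ lie in $C(x)$ by the lemma, and hence outside $U$ by extremality. So the support of $v$ is at least $\max\{N^-(u),N^+(u')\}\ge q(v)/2$.

For fixed points with $u_1\le u_1'$, the two open half-balls are disjoint and have total measure $1$. The number $N$ of Poisson points in them satisfies $\mathbb E\beta^N=n^{-\mu D}$. Inserting the points $v,u,u'$ can only increase this number. Bound $\beta^{q(v)}$ by the sum over all admissible pairs $(u,u')$. The Mecke formula then gives
$$\mathbb E\sum_v\beta^{q(v)}=O(nL^2)\,n^{-\mu D}.$$
Finally, $\beta^{2k_0}=n^{-(1-4\epsilon)\mu I}\le n^{-\mu D}$. ∎

## 5 Proof of exact recovery

Condition on the locations and labels. Replacing $\sigma_0$ by $-\sigma_0$ does not change the law of the edges, so assume $\sigma_0(u_0)=1$. Consider the *ideal run*, in which each label is replaced by the true one immediately after it is assigned. The real run agrees with it up to the first mistake. It therefore suffices to show that whp the ideal run makes no mistake.

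The variables $Y_{uv}=\sigma_0(u)\sigma_0(v)w_{uv}$ are independent. Whether or not the labels of $u$ and $v$ agree, $\mathbb E e^{-Y_{uv}/2}=\beta$. Let $X_v=\sigma_0(v)\tau(v)$ be the signed score of $v$ when it is first computed. No pair containing $v$ has been examined before that time. So if $v$ then sees $k$ labeled vertices,
$$\mathbb E\big[e^{-X_v/2}\mid\text{history}\big]=\beta^k,\qquad\text{and hence}\qquad \mathbb P(X_v\le0\mid\text{history})\le\beta^k.\tag{1}$$

**Lemma 5.1.** *Whp Seed makes no mistake.*

*Proof.* Whp $B(x_0,1/2)$ contains at least $s_n$ vertices, and they all see each other. The common-neighbor count in Pairwise Classify is binomial with $s_n-2$ trials, when averaged over the other labels. Its success probability is $(a^2+b^2)/2$ for equal labels and $ab$ for unequal ones. As in [11], Hoeffding's inequality bounds the probability of any mistake by $s_n\exp(-(a-b)^4(s_n-2)/8)=o(1)$.

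By (1), the other vertices of $B(x_0,1/2)$ contribute at most $\sum_{k\ge s_n}\beta^k=o(1)$. Each remaining vertex sees a ball of radius $1/2$ whose other vertices all precede it. By (1) and the Mecke formula, these vertices contribute $O(L)\,n^{-2^{-d}\mu D}=o(1)$. ∎

**Proposition 5.2.** *In the ideal run of any of the three estimators, the probability that $\mathcal H$ holds and some call of Fill makes a mistake is $O(L^3n^{1-\mu D})$.*

*Proof.* A release of $u$ is wrong only if $\sum_vY_{uv}\le0$, where the sum is over all vertices that $u$ sees. This event does not depend on the schedule. The expected number of vertices for which it occurs is at most $\lambda n^{1-\mu D}$.

Suppose a duel between $u$ and $v$ decides $u$ wrongly. Then $X_u\le0$ and $|X_u|\ge|X_v|$, so
$$X_u+X_v\le0.\tag{2}$$
Fix locations in $\mathcal H$ and distinct vertices $u,v$. At most one vertex is held at any time. By Proposition 4.4, a vertex $y$ scored in Step 2(a) of Fill therefore sees at least $k(y)-1$ labeled vertices.

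Start a process at $1$, and multiply it by $e^{-X_y/2}\beta^{1-k(y)}$ whenever some $y\in\{u,v\}$ is scored in that step. By (1), this is a nonnegative supermartingale, whatever the order in which the vertices are reached. Markov's inequality shows that both vertices are scored there and satisfy (2) with probability at most $\beta^{k(u)+k(v)-2}$.

Duels occur only within distance $2R$, and on $\mathcal H$ each vertex has $O(L)$ others within that distance. The conditional probability of a wrong duel is thus at most
$$\sum_{\|u-v\|\le2R}\beta^{k(u)+k(v)-2}\le\sum_{\|u-v\|\le2R}\frac{\beta^{2k(u)}+\beta^{2k(v)}}{2\beta^2}=O(L)\sum_v\beta^{2k(v)}.$$
Now take expectations and apply Proposition 4.4. ∎

*Proof of Theorem 2.6.* Combine Lemma 5.1 and Proposition 5.2. ∎

*Proof of Theorem 2.4.* In both parts $\mu D>1$, since $2(1-\alpha/d)>1$. So whp Seed and Fill make no mistake. It remains to consider the direct decisions in Step 2(a) of Algorithm 2. The frame walks have $O(n^{1-\alpha/d}/L)$ steps in total.

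In the predefined version, a vertex $v$ decided on the step from $x'$ to $x$ sees the fully labeled region $B(v,1)\cap B(x',r)$. By (G1), this region has measure at least $1/2-\epsilon$. By (1) and the Mecke formula, the expected number of mistakes is $O(n^{1-\alpha/d-(1/2-\epsilon)\mu D})$.

In the geometric version, there are $O(n^{1-\alpha/d})$ direct decisions on $\mathcal H$. Each is wrong with probability at most $\beta^{k_0}=n^{-(1/2-2\epsilon)\mu I}$.

Under the respective hypotheses, both totals are $o(1)$ for small enough $\epsilon$. ∎

## 6 Impossibility: Proofs of Theorem 2.5 and Proposition 2.7

### 6.1 Small neighborhoods force mistakes.

For $v\in S_j$, let $k^+(v)$ and $k^-(v)$ count the vertices of $A_j$ seen by $v$ in each of the two communities. Put
$$\Lambda=\sum_{v\in V}\beta^{2\max\{k^+(v),\,k^-(v)\}}.$$

**Lemma 6.1.** *If a one-pass estimator without deferrals has $\Lambda\ge n^c$ whp for some $c>0$, then it fails.*

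*Proof.* Condition on the estimator's randomness and on the locations. We may assume that each vertex sees fewer than $\Delta=O(L)$ others. Greedy coloring partitions $V$ into $\Delta$ classes such that no two vertices of a class see each other. Fix a class $T$ and a sign $s$.

The labels and edges within $A_{j-1}$ determine $S_j$. Condition on them, on the labels of $S_j\setminus T$, and on all edges of $A_j$ that avoid $S_j\cap T$. The labels in $S_j\cap T$ are still independent and uniform. Each is observed only through its own edges to $A_j$, independently of the others. The conditional probability that $s\widetilde\sigma=\sigma_0$ on $S_j\cap T$ is therefore at most $\prod_{v\in S_j\cap T}(1-e_v)$, where $e_v$ is the Bayes error for $v$.

Extra observations can only reduce $e_v$. So suppose that $v$ sees $k=\max\{k^+(v),k^-(v)\}$ vertices in each community. Its posterior is uniform if it has equally many edges to both. Let $(p_i)$ and $(p_i')$ be the laws $\mathrm{Bin}(k,a)$ and $\mathrm{Bin}(k,b)$. By Cauchy–Schwarz,
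$$e_v\ge\frac12\sum_{i=0}^kp_ip_i'\ge\frac{\big(\sum_i\sqrt{p_ip_i'}\big)^2}{2(k+1)}\ge\frac{\beta^{2k}}{2\Delta}.$$

The product bound shows that
$$\mathbf 1\{s\widetilde\sigma=\sigma_0\text{ on }A_j\cap T\}\ \exp\Big(\sum_{v\in A_j\cap T}e_v\Big)$$
is a supermartingale in $j$, starting at $1$. If $\Lambda\ge n^c$, then some class has $\sum_{v\in T}e_v\ge n^c/(2\Delta^2)$. Apply Markov's inequality and a union bound over $T$ and $s$. The probability that the estimator succeeds and $\Lambda\ge n^c$ is at most $2\Delta\exp(-n^c/(2\Delta^2))=o(1)$. ∎

### 6.2 Every schedule has a long frontier.

We use the grid isoperimetric inequality of Bollobás and Leader [4]. It states that a set containing between $1/4$ and $3/4$ of the points of $\{1,\dots,g\}^d$ is joined to its complement by at least $g^{d-1}$ grid edges.

**Lemma 6.2.** *Fix a possibly empty family of obstacles with disjoint closures and radii at most $\rho$. Let $0=\xi_0\le\xi_1\le\dots\le\xi_J$ be measures on the torus whose increments have total mass at most $s$, where $1\le s=o(n/L)$. Suppose that $\xi_J(B(z,r))\ge\epsilon$ for every free $z$, and that every sphere of radius $r$ has $\xi_J$-mass at most $\epsilon$.*

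*Call a free point $z$ frontal if $\epsilon\le\xi_j(B(z,r))\le2\epsilon$ for some $j$. Then there are $\Omega(s^{-1/d}n/L)$ frontal points at mutual distances greater than $2r+2$.*

*Proof.* Mark a site $x$ if $\Gamma(x)$ contains a frontal point. Since $\Gamma(x)\subseteq B(x,R)$, it suffices to find $\Omega(s^{-1/d}n/L)$ marked sites and then select frontal points greedily. Say that $x$ is *reached* at time $j$ if $\xi_j(B(z_x,r))\ge\epsilon$.

Suppose that at time $j$ the site $x$ is unreached and an adjacent site $x'$ is reached. By Lemma 4.2, we can move $z$ from $z_x$ to $z_{x'}$ along a free path in $\Gamma(x)$. The mass of the closed ball $B(z,r)$ is upper semicontinuous in $z$, so there is a first point where it is at least $\epsilon$. At that point the open ball has mass at most $\epsilon$, by lower semicontinuity. This point is frontal, and so $x$ is marked.

When an unmarked site $x$ becomes reached, the mass of $B(z_x,r)$ jumps by more than $\epsilon$. Each point of the torus lies in $O(1)$ of these balls. Hence at most $c_1s$ unmarked sites become reached in one step, for a constant $c_1$.

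Let $g=\lceil(4c_1s)^{1/d}\rceil$, and take $\Omega(n/(Ls))$ disjoint cubes of $g^d$ sites. Suppose that fewer than a quarter of the sites of a cube are marked. Then its reached fraction rises from $0$ to $1$ in steps of at most $1/2$, so at some time it lies in $[1/4,3/4]$. The isoperimetric inequality and the sliding argument above then give at least $g^{d-1}/(2d)$ marked sites. In either case the cube has $\Omega(g^{d-1})$ marked sites. Summing over the cubes proves the lemma. ∎

### 6.3 Completing the proofs.

*Proof of Theorem 2.5, part 2.* For this proof, call a block bad if the count of either community in it is not within a factor $1\pm\epsilon$ of its mean. Lemma 4.1 applies to this definition as well.

Use Lemma 6.2 with $\xi_j=|A_j\cap\cdot\,|/(\mu L)$ and $s=n^{\alpha+o(1)}$. Its hypothesis on balls follows from (G1). Its hypothesis on spheres holds because almost surely no sphere of radius $r$ contains more than $d$ vertices. The lemma is deterministic, so it applies however the batches were chosen.

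We obtain $n^{1-\alpha/d-o(1)}$ frontal points with disjoint balls. For each such point $z$, with its time $j$, pick a vertex $v\in A_j\cap B(z,r)$. This vertex was labeled in round $j$ or earlier. By (G2),
$$k^\pm(v)\le\Big[\tfrac12(1+\epsilon)\big(\tfrac12+\epsilon\big)+2\epsilon\Big]\mu L\le\big(\tfrac14+3\epsilon\big)\mu L.$$
Hence whp $\Lambda\ge n^{1-\alpha/d-(1/2+6\epsilon)\mu I-o(1)}$. The exponent is positive for small $\epsilon$, and Lemma 6.1 applies. ∎

*Proof of Theorem 2.5, part 1.* Use Lemma 6.2 with no obstacles, taking $\xi_j$ to be the restriction of $m$ to $W_{\le j}=W_1\cup\dots\cup W_j$. This gives $N=n^{1-\alpha/d-o(1)}$ deterministic frontal points whose balls $B(z,r+1)$ are disjoint. Put $\theta=1/2+3\epsilon$ and $t=\theta\mu L/2$.

For a frontal point $z$ with time $j$, choose a subset $Z$ of $B(z,r)\cap W_{\le j}$ whose expected number of vertices is $1$. With probability $e^{-1}$ it contains exactly one vertex $v$. By (G2), the region $(B(v,1)\cap W_{\le j})\setminus Z$ has measure at most $\theta$. Given $v$, its two community counts are independent Poisson variables with means at most $t$, and they bound $k^\pm(v)$ from above. Stirling's formula gives
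$$\mathbb P\big(\mathrm{Poisson}(t)\le\beta t\big)\ge\exp\big(-t(D-\beta I)-O(\log t)\big).$$

So with probability at least $p=n^{-\theta\mu(D-\beta I)-o(1)}$, the vertex $v$ exists and both counts are at most $\beta t$. It then contributes at least $n^{-\theta\mu\beta I}$ to $\Lambda$. These events are independent for different $z$.

Choose $\epsilon$ so that $\theta\mu D<1-\alpha/d$. Then $Np\to\infty$, and whp at least $Np/2$ of the events occur. Hence $\Lambda\ge n^{1-\alpha/d-\theta\mu D-o(1)}$, and Lemma 6.1 applies. ∎

*Proof of Proposition 2.7.* Condition on locations in $\mathcal H$ and on the estimator's randomness. This fixes the schedule. Now call a site $x$ reached when $B(z_x,r)$ contains an inspected vertex. Each round reaches $o(n/L)$ new sites, so after some round $j$ the reached fraction lies in $[1/4,3/4]$. There are then $\Omega((n/L)^{1-1/d})$ adjacent pairs with exactly one site reached.

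For each pair, slide the empty ball along a free path, as in Lemma 6.2, until it first touches a vertex $v\in A_j$. By (G2), $v$ sees $k_v\le(1/2+2\epsilon)\mu L$ vertices of $A_j$. Each such $v$ lies within bounded distance of its pair. Greedy selection therefore gives a set $T$ of $n^{1-1/d-o(1)}$ such vertices at mutual distances greater than $2$.

For $v\in T$, let $X_v=\sum_uY_{uv}$, summed over these $k_v$ vertices. The labels are now random, and the variables $X_v$ are independent. Put $c_0=|\log\frac ab|+|\log\frac{1-a}{1-b}|$.

Tilt the law of each summand $Y$ by the density $e^{-Y/2}/\beta$. Under the tilted law, the signs $\sigma_0(u)\sigma_0(v)$ are independent fair coins given the edge indicators. Their sums over edges and over non-edges then both lie in $\{-1,0,1\}$ with probability at least $(k_v+1)^{-2}$. Undoing the tilt gives
$$\mathbb P(|X_v|\le c_0)\ge e^{-c_0/2}\beta^{k_v}(k_v+1)^{-2}\ge n^{-(1/2+2\epsilon)\mu I-o(1)}.$$
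For small $\epsilon$, there is thus a constant $c>0$ such that whp at least $n^c$ vertices of $T$ have $|X_v|\le c_0$.

Given the graph on $A_j$ and the labels outside $T$, the labels in $T$ are independent. Their posterior log-odds have absolute value $|X_v|$. By the end of round $j$, the estimator has labeled all but $n^{o(1)}$ of these vertices. Its conditional probability of success is at most $2(1+e^{-c_0})^{-(n^c-n^{o(1)})}=o(1)$. ∎

## 7 Further related work

The closest work is [11], from which we take the block discretization, the likelihood score, Pairwise Classify, and the idea of a location-dependent schedule. Hoeneveld, Otto, and Sala [12] propagate greedily to the vertex with the most available information. In the GSBM this is the largest-support rule that we use locally in Fill. Their algorithm allows provisional mistakes and removes them by refinement. Chen, Kamath, Suh, and Tse [5] likewise follow a progressive estimate with refinement, on rings, lines and grids. Streaming community detection has been studied in the ordinary SBM [18, 19], with the goal of approximate recovery. We know of no earlier threshold for irrevocable labeling in the GSBM.

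Repeatedly processing vertices of large support is a form of bootstrap percolation. Falgas-Ravry and Sarkar [6] study that process on random geometric graphs, including the growth of large regions and the small islands that resist infection. The picture behind Lemma 4.3 comes from that setting.

The duel rule has antecedents in coding theory. Wagner decoding [17] gives special treatment to the least reliable bit, and Forney [7] showed that declining uncertain decisions improves error exponents. Here the additional task is to find a schedule in which every duel is local and both participants have enough support.

## 8 Conclusions and future directions

We have determined the cost of irrevocable decisions in the two-community GSBM for $d\ge2$, and shown that one deferral removes it. The cases of equality in the thresholds are not covered. Neither is $d=1$, where a sparse region cannot be bypassed.

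For $\alpha=0$, our optimal estimator without deferrals uses batches of $O(\log n)$ vertices in order to fill small pockets. It is open whether single-vertex batches after the seed always attain the same threshold. This leads to a shape optimization problem for bootstrap percolation islands. It would also be interesting to know how many deferrals are needed with more than two communities.
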